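\documentclass{birkjour}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\K}{\mathbb K}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Stability for Tensor Product Frames]{Stability of Phase Retrieval for Tensor Product Frames}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A tensor product of continuous frames is known to do phase retrieval exactly when its components do. This paper determines how stable the recovery is, over both the real and the complex field. We prove that moduli of continuity compose under tensor products. In particular, the optimal lower Lipschitz bound satisfies $L(F_1\otimes F_2)\ge L(F_1)L(F_2)$, and equality can occur. We then show that the strong complement property, which does not control complex phase retrieval in general, determines $L$ for a product of $n$ uniformly stable components up to a factor $O(\sqrt n)$. This yields a formula for the exponential growth rate of the condition number of tensor powers. The smallest possible growth per component is $\sqrt{\pi/2}$ in the real case and $\sqrt{4/\pi}$ in the complex case. All estimates are free of the dimensions, and tightness is not assumed.
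\end{abstract}

\maketitle

\section{Introduction}

Frames originate in the work of Duffin and Schaeffer \cite{DS}, and their continuous version is due to Ali, Antoine and Gazeau \cite{AAG} and to Kaiser \cite{Ka}. The phase retrieval problem for frames, formulated by Balan, Casazza and Edidin \cite{BCE}, asks whether a vector is determined up to a unimodular scalar by the magnitudes of its coefficients.

Since measurements contain errors, one also needs the optimal lower Lipschitz bound $L$ of the magnitude map, or the associated condition number $\beta$. For real frames, $L$ equals a quantity $\sigma$ that measures the strong complement property \cite{BCMN,BW}. For complex frames, $\sigma$ gives only an upper bound \cite{AG}, and $L$ may vanish while $\sigma>0$. A continuous frame that does phase retrieval has $L>0$ in finite dimensions and $L=0$ in infinite dimensions \cite{AG,CCD}, although there are infinite dimensional subspaces of $L^2$ on which recovery is stable \cite{ADRT,FOPT}. Xia, Xu and Xu \cite{XXX} found the optimal universal lower bound for $\beta$. Other estimates use Fisher information \cite{YXZ}, or a measure of connectivity of the individual signal \cite{CDDL,FG}.

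Our starting point is the tensor product theorem of Farshchian, Kamyabi-Gol, Arabyani-Neyshaburi and Esmaeelzadeh \cite[Theorem 5.2]{FKAE}: the continuous frame $F_1\otimes F_2$ does phase retrieval if and only if $F_1$ and $F_2$ do. That theorem extends an earlier result for discrete frames, cited there. The question was also raised for quantum measurements by Carmeli, Heinosaari, Schultz and Toigo \cite{CHST}, who settled special cases. These results concern uniqueness and give no error estimate.

We strengthen the tensor product theorem in three steps. First, if the components have moduli of continuity $\omega_1$ and $\omega_2$, then the product has the modulus $\omega_2\circ\omega_1$ (Theorem \ref{modulus}). This contains the theorem of \cite{FKAE} in every dimension, and in the Lipschitz case it gives
\[
L(F_1\otimes F_2)\ge L(F_1)L(F_2).
\]
Second, for a product $F=F_1\otimes\dots\otimes F_n$ we obtain the lower bound by $\sigma$ that is missing for general complex frames (Theorem \ref{complement}):
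\[
\frac{\sigma(F)}{10\big(\sum_j\beta(F_j)^2\big)^{1/2}}\le L(F)\le\sigma(F).
\]
Third, whenever $L(F)>0$, we prove that
\begin{equation}\label{rate}
\lim_{n\to\infty}L(F^{\otimes n})^{2/n}
=\inf_{\substack{0<s<1\\ \|f\|=\|g\|=1}}\int_X|\langle f,F(x)\rangle|^{2s}|\langle g,F(x)\rangle|^{2-2s}\,d\mu(x),
\end{equation}
with an explicit order of convergence (Theorem \ref{powers}). We also find the best rate that any choice of components can have.

The closest earlier work on \eqref{rate} comes from hypothesis testing. Using a theorem of Hayashi \cite{Ha}, Hirche, Hayashi, Bagan and Calsamiglia \cite{HHBC} computed the discrimination power of a quantum detector. For Parseval frames in finite dimensions, their result amounts to \eqref{rate} with $\sigma$ in place of $L$. For real frames of that kind, \eqref{rate} therefore follows by combining \cite{HHBC} with \cite{BW}. The main new point in \eqref{rate} is the complex case, which rests on Theorem \ref{complement}. We also cover non-tight frames and give an error term that is independent of the dimension.

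Sections 2 and 3 fix the notation and collect known facts. Section 4 treats products of two components. Section 5 is devoted to the complement property, and Section 6 to tensor powers.

\section{Continuous Frames}

We work over $\K=\R$ or $\C$. Signal spaces are nonzero separable Hilbert spaces, inner products are linear in the first variable, and measures are $\sigma$-finite.

\begin{definition}
A \emph{measurement operator} is a nonzero bounded linear map $T:H\to L^2(X,\mu)$. A weakly measurable map $F:X\to H$ is a \emph{continuous frame} if $T_Ff(x)=\langle f,F(x)\rangle$ defines a measurement operator that is bounded below. It is \emph{Parseval} if $T_F$ is an isometry.
\end{definition}

Our results are stated for measurement operators, and we write $L(F)$ for $L(T_F)$, and so on. They apply to tensor product frames because $T_{F_1\otimes F_2}=T_{F_1}\otimes T_{F_2}$, where $L^2(X_1)\otimes L^2(X_2)$ is identified with $L^2(X_1\times X_2)$.

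Let $T_j:H_j\to L^2(X_j,\mu_j)$ be bounded, and let $\{e_k\}$ be an orthonormal basis of $H_1$. Each $U\in H_1\otimes H_2$ has the form $\sum_ke_k\otimes f_k$, with $\|U\|^2=\sum_k\|f_k\|^2$. Its \emph{slices} with respect to $T_2$ are
\[
U_y=\sum_k(T_2f_k)(y)\,e_k\in H_1 ,
\]
defined for almost every $y\in X_2$. They satisfy
\begin{equation}\label{slice}
\int_{X_2}\|U_y\|^2\,d\mu_2\le\|T_2\|^2\|U\|^2,\qquad
\big((T_1\otimes T_2)U\big)(\cdot,y)=T_1U_y\quad\text{a.e.}
\end{equation}
The identity is clear for finite sums and extends by continuity.

Now let $E_j\subseteq L^2(X_j)$, $1\le j\le n$, be closed subspaces. On $L^2(X_1\times\dots\times X_n)$, let $P_j$ be the orthogonal projection onto $E_j$ acting in the $j$th variable. Its range consists of the functions for which almost all sections in that variable lie in $E_j$. The $P_j$ commute, and $P=P_1\cdots P_n$ projects onto $E_1\otimes\dots\otimes E_n$. Since $I-P$ is the sum of the mutually orthogonal projections $P_1\cdots P_{j-1}(I-P_j)$, we have
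\begin{equation}\label{proj}
\|(I-P)w\|^2\le\sum_{j=1}^n\|(I-P_j)w\|^2 .
\end{equation}

\section{Phase Retrieval}

Put $\sgn z=z/|z|$ for $z\ne0$, and $\sgn0=1$. The distance up to a global phase is
\[
d(f,g)=\min_{|\lambda|=1}\|f-\lambda g\|=\big(\|f\|^2+\|g\|^2-2|\langle f,g\rangle|\big)^{1/2},
\]
and the minimum is attained at $\lambda=\sgn\langle f,g\rangle$. We write $\Delta_T(f,g)=\big\||Tf|-|Tg|\big\|$. Thus $T$ does phase retrieval if $\Delta_T(f,g)=0$ implies $d(f,g)=0$.

\begin{definition}
The \emph{lower Lipschitz bound} $L(T)$ is the largest $L\ge0$ such that $L\,d(f,g)\le\Delta_T(f,g)$ for all $f,g\in H$. The \emph{condition number} is $\beta(T)=\|T\|/L(T)\in[1,\infty]$. With infima over unit vectors $f,g$, and for $0<s<1$, we set
\begin{gather*}
A(T)=\inf\|Tf\|^2,\qquad \sigma(T)=\inf\big\|\min(|Tf|,|Tg|)\big\|,\\
\kappa_s(T)=\inf\int_X|Tf|^{2s}|Tg|^{2-2s}\,d\mu .
\end{gather*}
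The \emph{Chernoff coefficient} of $T$ is $\kappa(T)=\inf_{0<s<1}\kappa_s(T)$.
\end{definition}

The integral of $\min(|Tf|^2,|Tg|^2)$ is the least value of $\|1_STf\|^2+\|1_{S^c}Tg\|^2$ over measurable sets $S$. Hence
\begin{equation}\label{scp}
\sigma(T)^2=\inf_S\big(A(1_ST)+A(1_{S^c}T)\big),
\end{equation}
so $\sigma(T)>0$ is the strong complement property. Testing on elementary tensors gives
\begin{equation}\label{subm}
\kappa_s(T_1\otimes T_2)\le\kappa_s(T_1)\kappa_s(T_2).
\end{equation}

The comparison of $L$ with $\sigma$ in the next lemma goes back to \cite{AG,BW,BCMN}. We include the proof in our setting.

\begin{lemma}\label{chain}
We have $L(T)^2\le\sigma(T)^2\le\kappa(T)\le A(T)$. If $\K=\R$, then $L(T)=\sigma(T)$.
\end{lemma}

\begin{proof}
Given unit vectors $f,g$, multiply $g$ by a unimodular scalar so that $\langle f,g\rangle$ is real. Then $f+g\perp f-g$ and $d(f+g,f-g)=2$. Since $\big||a+b|-|a-b|\big|\le2\min(|a|,|b|)$, we get $L\le\sigma$. The second inequality follows from $\min(p,q)\le p^sq^{1-s}$, and the third from the choice $f=g$.

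For real scalars, $\big||a|-|b|\big|=\min(|a+b|,|a-b|)$. Thus $\Delta_T(f,g)\ge\sigma(T)\min(\|f+g\|,\|f-g\|)=\sigma(T)d(f,g)$ for all $f,g$.
\end{proof}

We also use the orthogonal reduction of Alharbi, Alshabhi, Freeman and Ghoreishi \cite[Theorem 2.1]{AAFG}.

\begin{lemma}\label{orth}
If $c\,d(f,g)\le\Delta_T(f,g)$ for all orthogonal pairs $f,g$, then $L(T)\ge c$.
\end{lemma}

\begin{proof}
Let $d(f,g)>0$. We may assume $\langle f,g\rangle\ge0$. Put $p=(f+g)/2$ and $q=(f-g)/2$. Then $\langle p,q\rangle$ is real and $r=\|q\|/\|p\|\in(0,1]$. The vectors $f'=rp+q$ and $g'=rp-q$ are orthogonal, and $d(f',g')=2\|q\|=d(f,g)$. For scalars $(a,b)\ne(0,0)$,
\[
\big||ra+b|-|ra-b|\big|=\frac{4|\operatorname{Re}(a\bar b)|}{|a+b/r|+|a-b/r|}.
\]
This is nondecreasing in $r>0$, because $t\mapsto|a+tb|+|a-tb|$ is even and convex. Therefore $\Delta_T(f,g)\ge\Delta_T(f',g')\ge c\,d(f,g)$.
\end{proof}

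The following frames will turn out to be asymptotically optimal components. Their value of $L$ appears in \cite{XXX}, and the value of $\kappa$ for $\C^2$ appears in \cite{HHBC}.

\begin{example}\label{gauss}
Let $N\ge2$, and give $\K^N$ the standard Gaussian measure, with $\E|x_k|^2=1$. Then $G_N(x)=x$ is a Parseval frame. For a standard Gaussian scalar $Z$, put
\[
\gamma=(\E|Z|)^2=\begin{cases}2/\pi,&\K=\R,\\ \pi/4,&\K=\C.\end{cases}
\]
Orthogonal vectors have independent coefficients, so for them $\Delta(f,g)^2=\|f\|^2+\|g\|^2-2\gamma\|f\|\|g\|$. By Lemma \ref{orth}, $L(G_N)^2=1-\gamma$.

Next, let $f,g$ be unit vectors, with the phase of $g$ chosen so that $\rho=\langle f,g\rangle\ge0$. Their coefficients are jointly distributed as $\sqrt\rho\,Z_0+\sqrt{1-\rho}\,Z_k$, $k=1,2$, where $Z_0,Z_1,Z_2$ are independent copies of $Z$. The Gaussian measure of a ball decreases as its centre moves away from the origin. Hence the conditional absolute moments of positive order, given $Z_0$, are nondecreasing functions of $|Z_0|$. Two such functions are nonnegatively correlated, so
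\[
\E\,|\langle f,x\rangle|^{2s}|\langle g,x\rangle|^{2-2s}\ge\E|Z|^{2s}\,\E|Z|^{2-2s}\ge\gamma,
\]
by the Cauchy--Schwarz inequality. Equality holds for $\rho=0$ and $s=1/2$. Thus $\kappa(G_N)=\gamma$.
\end{example}

\section{Tensor Product Hilbert Spaces}

Stability of the first component aligns each slice of a tensor, with a phase that depends on the slice. To replace these phases by a single one, we must apply stability of the second component to vector valued functions. The next lemma does this without loss. It belongs to the classical convexity theory of quadratic maps \cite{Di}, and its proof is the usual rank reduction argument \cite{Ba}.

\begin{lemma}\label{quad}
Let $Q=Q^*$ and $B$ be bounded operators on a Hilbert space $E$. Put $q(\xi)=\langle Q\xi,\xi\rangle$ and $p(\xi)=\langle B\xi,\xi\rangle$. If $q(\xi)+|p(\xi)|\ge0$ for all $\xi\in E$, then
\[
\sum_kq(\xi_k)+\Big|\sum_kp(\xi_k)\Big|\ge0\qquad\text{whenever }\sum_k\|\xi_k\|^2<\infty .
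\]
\end{lemma}

\begin{proof}
By passing to the limit from finite sums, it suffices to show that the range of $(q,p):E\to\R\times\K$ is closed under addition. Given $\xi_1,\xi_2$, define $J:\K^2\to E$ by $Ja=a_1\xi_1+a_2\xi_2$. On self-adjoint $2\times2$ matrices over $\K$, consider the real linear map
\[
\Lambda(Y)=\big(\tr(J^*QJY),\ \tr(J^*BJY)\big)\in\R\times\K .
\]
Its domain has real dimension $2+\dim_\R\K$, which exceeds that of its target. So $\Lambda(Y)=0$ for some $Y\ne0$. After a change of sign and scale, the least eigenvalue of $Y$ is $-1$. Then $I+Y$ is positive semidefinite and singular, so it equals $aa^*$ for some $a\in\K^2$. Consequently
\[
(q,p)(Ja)=\Lambda(aa^*)=\Lambda(I)=(q,p)(\xi_1)+(q,p)(\xi_2).\qedhere
\]
\end{proof}

To include frames in infinite dimensions, we allow the signals to be restricted to an ellipsoid and the error bound to be nonlinear.

\begin{definition}
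Let $T$ be a measurement operator on $H$, and let $R:H\to H$ be linear with $\|R\|\le1$. A continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ is a \emph{modulus} for $(T,R)$ if
\[
d(Rf,Rg)^2\le\omega\big(\Delta_T(Rf,Rg)^2\big)\qquad\text{whenever }\|f\|^2+\|g\|^2\le1 .
\]
\end{definition}

\begin{theorem}\label{modulus}
For $j=1,2$, let $\|T_j\|\le1$ and let $\omega_j$ be a modulus for $(T_j,R_j)$. Then $\omega_2\circ\omega_1$ is a modulus for $(T_1\otimes T_2,R_1\otimes R_2)$.
\end{theorem}

\begin{proof}
The composition is continuous, concave and nondecreasing. Put $S_j=T_jR_j$ and $R=R_1\otimes R_2$. Let $a_jt+b_j$ be any affine majorant of $\omega_j$ on $[0,\infty)$; necessarily $a_j,b_j\ge0$. By homogeneity,
\begin{equation}\label{affine}
d(R_jf,R_jg)^2\le a_j\Delta_{S_j}(f,g)^2+b_j(\|f\|^2+\|g\|^2)\qquad(f,g\in H_j).
\end{equation}

Let $\|U\|^2+\|V\|^2\le1$, and set
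\[
\varepsilon=\Delta_{S_1\otimes S_2}(U,V)=\Delta_{T_1\otimes T_2}(RU,RV).
\]
Put $U'=(R_1\otimes I)U$ and $V'=(R_1\otimes I)V$. We take slices with respect to $S_2$, so that $U'_y=R_1U_y$ and $V'_y=R_1V_y$. The function $m(y)=\sgn\langle U'_y,V'_y\rangle$ is measurable. Apply \eqref{affine} with $j=1$ to $U_y,V_y$ and integrate. By \eqref{slice},
\begin{equation}\label{first}
\int_{X_2}\|U'_y-m(y)V'_y\|^2\,d\mu_2\le a_1\varepsilon^2+b_1 .
\end{equation}

Keeping $m$ fixed, define on $H_2\oplus H_2$ the forms
\begin{align*}
q(f,g)&=a_2\|S_2f-mS_2g\|^2+b_2(\|f\|^2+\|g\|^2)-\|R_2f\|^2-\|R_2g\|^2,\\
p(f,g)&=2\langle R_2f,R_2g\rangle .
\end{align*}
Since $|m|=1$, we have $\Delta_{S_2}(f,g)\le\|S_2f-mS_2g\|$. Thus \eqref{affine} with $j=2$ gives $q+|p|\ge0$.

Write $U'=\sum_ke_k\otimes f_k$ and $V'=\sum_ke_k\otimes g_k$. Then $\sum_k\|S_2f_k-mS_2g_k\|^2$ is the integral in \eqref{first}. Moreover $RU=\sum_ke_k\otimes R_2f_k$, and likewise for $RV$, so $\sum_kp(f_k,g_k)=2\langle RU,RV\rangle$. Lemma \ref{quad} with $\xi_k=(f_k,g_k)$ now gives
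\[
d(RU,RV)^2\le a_2(a_1\varepsilon^2+b_1)+b_2 .
\]
A continuous concave function is the infimum of its affine majorants. Taking the infimum first over $(a_1,b_1)$ and then over $(a_2,b_2)$ completes the proof.
\end{proof}

For instance, H\"older exponents $\theta_1$ and $\theta_2$ for the components give the exponent $\theta_1\theta_2$ for the product. The Lipschitz case reads as follows.

\begin{corollary}\label{product}
For all measurement operators $T_1,T_2$,
\[
L(T_1)L(T_2)\le L(T_1\otimes T_2)\le\min\big\{L(T_1)A(T_2)^{1/2},\,A(T_1)^{1/2}L(T_2)\big\}.
\]
In particular, $\max_j\beta(T_j)\le\beta(T_1\otimes T_2)\le\beta(T_1)\beta(T_2)$.
\end{corollary}

\begin{proof}
For the lower bound, we may assume $\|T_j\|=1$ and $L(T_j)>0$. Apply Theorem \ref{modulus} with $R_j=I$ and $\omega_j(t)=t/L(T_j)^2$. For the upper bound, test on the pairs $f\otimes h,\ g\otimes h$ and $h\otimes f,\ h\otimes g$ with $\|h\|=1$. Finally, $\|T_1\otimes T_2\|=\|T_1\|\|T_2\|$.
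\end{proof}

\begin{remark}
Theorem \ref{modulus} implies the nontrivial direction of \cite[Theorem 5.2]{FKAE} even when $L(T_j)=0$. Suppose that $T$ does phase retrieval and $R$ is a compact contraction. The set $\{(Rf,Rg):\|f\|^2+\|g\|^2\le1\}$ is compact. For $b>0$, the function $\Delta_T$ is bounded away from zero on the part of this set where $d^2\ge b$. So $d^2\le a(b)\Delta_T^2+b$ on the whole set, for some $a(b)\ge0$. Therefore $\omega(t)=\inf_{b>0}(a(b)t+b)$ is a modulus with $\omega(0)=0$.

Now let $U,V\in H_1\otimes H_2$ have coefficients $U_{kl},V_{kl}$ in a product orthonormal basis. Choose weights $1\le w_k\uparrow\infty$ so slowly that
\[
\sum_{k,l}w_{\max(k,l)}^4\big(|U_{kl}|^2+|V_{kl}|^2\big)<\infty .
\]
The diagonal operators $R_j$ with entries $1/w_k$ are compact contractions, and $U,V$ lie in the range of $R_1\otimes R_2$. If $T_1,T_2$ do phase retrieval and $\Delta_{T_1\otimes T_2}(U,V)=0$, then after rescaling we obtain $d(U,V)^2\le\omega_2(\omega_1(0))=0$.
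\end{remark}

The next examples concern the sharpness of the lower bound in Corollary \ref{product}.

\begin{example}
(1) Let $F_j$ be any frame of $2N_j-1$ vectors in $\R^{N_j}$, and let $S_j$ attain the minimum in \eqref{scp}. We may assume that $S_j^c$ has fewer than $N_j$ elements. Then some unit vector $f_j$ has its coefficients supported in $S_j$. By Lemma \ref{chain}, some unit vector $g_j$ satisfies $\|1_{S_j}T_{F_j}g_j\|=L(F_j)$. Testing $\sigma$ on $\bigotimes_jf_j$ and $\bigotimes_jg_j$ gives $\sigma(\bigotimes_jF_j)\le\prod_jL(F_j)$. Hence
\[
L(F_1\otimes\dots\otimes F_n)=L(F_1)\cdots L(F_n).
\]

(2) In $\C^2$, let $F$ be the disjoint union of $\sqrt{1-r^2}\,\{e_1,e_2\}$ and $rG_2$, where $0<r<1$. This is a Parseval frame with $L(F)^2\ge r^2(1-\pi/4)$. The pair $e_1,e_2$ shows that $\kappa_{1/2}(F)\le\pi r^2/4$. By Lemma \ref{chain} and \eqref{subm}, $L(F)\to0$ as $r\to0$, and
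\[
L(F\otimes F)\le\pi r^2/4<4L(F)^2 .
\]
So the product has the right order in the complex case as well.
\end{example}

\section{Complement Property}

Iterating Corollary \ref{product} costs the product of the condition numbers of the components. The following theorem shows that, once $\sigma$ is taken into account, only their Euclidean norm has to be paid. In the proof we split the relative phase of two signals into positive and negative parts, as in the standard proof of Cheeger's inequality. The product structure keeps both parts close to the range of the measurement operator, where the complement property applies.

\begin{theorem}\label{complement}
Let $T_1,\dots,T_n$ be real or complex measurement operators with $L(T_j)>0$. Put $T=T_1\otimes\dots\otimes T_n$ and $\Gamma=\big(\sum_j\beta(T_j)^2\big)^{1/2}$. Then
\[
\frac{\sigma(T)}{10\,\Gamma}\le L(T)\le\sigma(T).
\]
\end{theorem}

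\begin{proof}
By Lemma \ref{chain}, only the lower bound for $\K=\C$ needs proof. Write $\beta_j=\beta(T_j)$ and $\sigma=\sigma(T)$, which is positive by Corollary \ref{product}. Each $T_j$ is an isomorphism onto a closed subspace $E_j$, so $T$ is an isomorphism onto $\bigotimes_jE_j$. Let $P_j$ and $P$ be as in \eqref{proj}. The pseudo-inverse of $T$ satisfies
\[
T^\dagger T=I,\qquad TT^\dagger=P,\qquad\|T^\dagger\|=A(T)^{-1/2}\le1/\sigma .
\]
By Lemma \ref{orth}, it suffices to consider $U\perp V$ with $\|U\|\ge\|V\|$. Put
\[
u=TU,\qquad v=TV,\qquad\varepsilon=\big\||u|-|v|\big\|,\qquad m=\sgn(u\bar v).
\]
Then $\|u-mv\|=\varepsilon$.

\emph{Step 1: the phase $m$ varies little in each variable.} For $f,g\in H_j$,
\[
d(T_jf,T_jg)\le\|T_j\|\,d(f,g)\le\beta_j\big\||T_jf|-|T_jg|\big\|.
\]
Almost all sections of $u$ and $v$ in the variable $x_j$ lie in $E_j$. The function $\alpha_j=\sgn\int_{X_j}u\bar v\,d\mu_j$ is measurable and does not depend on $x_j$. Applying the last inequality to the sections, squaring and integrating gives $\|u-\alpha_jv\|\le\beta_j\varepsilon$. Hence $\|(m-\alpha_j)v\|\le(1+\beta_j)\varepsilon\le2\beta_j\varepsilon$, and
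\begin{equation}\label{energy}
\sum_j\|(m-\alpha_j)v\|^2\le4\Gamma^2\varepsilon^2 .
\end{equation}

\emph{Step 2: truncation.} Let $\phi,\phi_1,\dots,\phi_n$ be measurable functions with values in $[-1,1]$, such that $\phi_j$ does not depend on $x_j$. Put $\eta^2=\sum_j\|(\phi-\phi_j)v\|^2$. We claim that
\begin{equation}\label{claim}
\|T^\dagger(\phi v)-tV\|\le2\eta/\sigma\qquad\text{for some }t\in[-1,1].
\end{equation}
Write $a_\pm=\max(\pm a,0)$, and define
\[
w_t^\pm=(\phi-t)_\pm\,v,\qquad W_t^\pm=T^\dagger w_t^\pm .
\]
The functions $(\phi_j-t)_\pm v$ lie in the range of $P_j$, because the multipliers are bounded and independent of $x_j$. Also $|a_+-b_+|+|a_--b_-|=|a-b|$ for real $a,b$. So \eqref{proj} yields
\[
\sum_\pm\|(I-P)w_t^\pm\|^2\le\sum_j\sum_\pm\big\|\big((\phi-t)_\pm-(\phi_j-t)_\pm\big)v\big\|^2\le\eta^2 .
\]
At every point, one of $w_t^+$ and $w_t^-$ vanishes. Since $TW_t^\pm=Pw_t^\pm$, it follows that, almost everywhere,
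\[
\min(|TW_t^+|,|TW_t^-|)^2\le|(I-P)w_t^+|^2+|(I-P)w_t^-|^2 .
\]
Integrating and using the definition of $\sigma$, we find that
\[
\min(\|W_t^+\|,\|W_t^-\|)\le\eta/\sigma\qquad\text{for every }t.
\]
Both norms are continuous in $t$, and $W_1^+=W_{-1}^-=0$. They are therefore equal for some $t\in[-1,1]$, and for this $t$ both are at most $\eta/\sigma$. Since $W_t^+-W_t^-=T^\dagger(\phi v)-tV$, this proves \eqref{claim}.

\emph{Step 3: conclusion.} Apply Step 2 to the real parts of $m,\alpha_1,\dots,\alpha_n$, and then to their imaginary parts. Call the resulting numbers $\eta_1,t_1$ and $\eta_2,t_2$. By \eqref{energy}, $\eta_1+\eta_2\le2\sqrt2\,\Gamma\varepsilon$. With $\zeta=t_1+it_2$ we obtain
\[
\|U-\zeta V\|\le\|T^\dagger(u-mv)\|+\|T^\dagger(mv)-\zeta V\|\le(1+4\sqrt2\,\Gamma)\,\varepsilon/\sigma .
\]
Finally, $U\perp V$, $\|U\|\ge\|V\|$ and $\Gamma\ge1$ give
\[
d(U,V)\le\sqrt2\,\|U\|\le\sqrt2\,\|U-\zeta V\|\le(\sqrt2+8\Gamma)\,\varepsilon/\sigma\le10\,\Gamma\varepsilon/\sigma .\qedhere
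\]
\end{proof}

\section{Tensor Powers}

It remains to estimate $\sigma$ for a long product. As in \cite{HHBC}, we treat one variable at a time. In place of the asymptotic theorem of \cite{Ha}, we use a family of means that lie between the minimum and the geometric mean.

Fix $0<\delta\le1/e$ and put $\tau=\delta\log(1/\delta)$, so that $\delta\le\tau\le1/e$. For $0<s<1$ and $p,q>0$, let
\[
M_s(p,q)=\big(sp^{-\delta}+(1-s)q^{-\delta}\big)^{-1/\delta},
\]
and let $M_s(p,q)=0$ if $pq=0$. This function is homogeneous of degree one and nondecreasing in each variable. It is superadditive by the reverse Minkowski inequality, and monotonicity extends this to countable sums. Define
\[
k_\delta(T)=\inf\Big\{\int_XM_s(|Tf|^2,|Tg|^2)\,d\mu:\ 0<s<1,\ \|f\|=\|g\|=1\Big\}.
\]

\begin{lemma}\label{means}
The following inequalities hold.
\begin{itemize}
\item[(a)] $\sigma(T)^2\ge2^{-1/\delta}k_\delta(T)$.
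\item[(b)] $k_\delta(T_1\otimes T_2)\ge k_\delta(T_1)k_\delta(T_2)$.
\item[(c)] $k_\delta(T)\ge\kappa(T)-4\tau\|T\|^2$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) This follows from $M_{1/2}(p,q)\le2^{1/\delta}\min(p,q)$.

(b) For $a,b>0$, we have $M_s(ap,bq)=M_s(a,b)M_{s'}(p,q)$, where $s'=sa^{-\delta}/(sa^{-\delta}+(1-s)b^{-\delta})$. Hence, for arbitrary $f,g$,
\begin{equation}\label{hom}
\int_XM_s(|Tf|^2,|Tg|^2)\,d\mu\ge k_\delta(T)\,M_s(\|f\|^2,\|g\|^2).
\end{equation}
Let $U=\sum_ke_k\otimes f_k$ and $V=\sum_le_l\otimes g_l$ be unit vectors, and put $T=T_1\otimes T_2$. By \eqref{slice} and \eqref{hom},
\[
\int_{X_1\times X_2}M_s(|TU|^2,|TV|^2)\ge k_\delta(T_1)\int_{X_2}M_s(\|U_y\|^2,\|V_y\|^2)\,d\mu_2 .
\]
Since $\sum_k\|f_k\|^2=\sum_l\|g_l\|^2=1$, we can write
\[
\|U_y\|^2=\sum_{k,l}\|g_l\|^2|T_2f_k(y)|^2,\qquad\|V_y\|^2=\sum_{k,l}\|f_k\|^2|T_2g_l(y)|^2 .
\]
Use superadditivity, and then apply \eqref{hom} to the vectors $\|g_l\|f_k$ and $\|f_k\|g_l$, which have equal norms. The integral over $X_2$ is thus at least $k_\delta(T_2)\sum_{k,l}\|f_k\|^2\|g_l\|^2=k_\delta(T_2)$.

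(c) Given $s$, put $t=\tau+(1-2\tau)s\in(\tau,1-\tau)$. It suffices to prove
\begin{equation}\label{point}
p^tq^{1-t}\le M_s(p,q)+2\tau(p+q)\qquad(p,q\ge0)
\end{equation}
and to integrate with $p=|Tf|^2$ and $q=|Tg|^2$. The case $pq=0$ is trivial. By homogeneity and the symmetry $(p,s,t)\leftrightarrow(q,1-s,1-t)$, we may take $q=1$ and $p=e^{-z}$ with $z\ge0$.

If $tz\ge\log(1/\delta)$, then $p^t\le\delta\le\tau$, and \eqref{point} holds. Otherwise $\delta z<\tau/t<1$, so $e^{\delta z}-1\le\delta z(1+\delta z)\le\delta z(1+\tau/t)$. Therefore
\begin{align*}
-\log M_s(p,1)&=\frac1\delta\log\big(1+s(e^{\delta z}-1)\big)\le sz\Big(1+\frac\tau t\Big)\\
&=\frac{z(t^2-\tau^2)}{t(1-2\tau)}\le\frac{tz}{1-2\tau}.
\end{align*}
Thus $p^t\le M_s(p,1)^{1-2\tau}\le M_s(p,1)+2\tau$, by the weighted inequality of arithmetic and geometric means.
\end{proof}

We can now determine the exponential rate.

\begin{theorem}\label{powers}
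For every $b\ge1$ there is a constant $C$, depending only on $b$, with the following property. If $n\ge2$ and $T_1,\dots,T_n$ are real or complex measurement operators with $\beta(T_j)\le b$, then
\[
e^{-C\sqrt{n\log n}}\prod_{j=1}^n\kappa(T_j)\le L(T_1\otimes\dots\otimes T_n)^2\le\inf_{0<s<1}\prod_{j=1}^n\kappa_s(T_j).
\]
In particular, if $L(T)>0$, then
\[
\lim_{n\to\infty}L(T^{\otimes n})^{2/n}=\kappa(T),\qquad
\lim_{n\to\infty}\beta(T^{\otimes n})^{1/n}=\frac{\|T\|}{\sqrt{\kappa(T)}} .
\]
\end{theorem}

\begin{proof}
The upper bound follows from Lemma \ref{chain} and \eqref{subm}. For the lower bound, normalize so that $\|T_j\|=1$. Then $b^{-2}\le\kappa(T_j)\le1$ by Lemma \ref{chain}.

Take $\delta=(n\log n)^{-1/2}$. Since $1/\delta\le n$, we have $n\tau\le\sqrt{n\log n}$. There is $n_0=n_0(b)$ such that $\delta\le1/e$ and $4\tau b^2\le1/2$ for $n\ge n_0$. For these $n$, Lemma \ref{means}(c) gives
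\[
k_\delta(T_j)\ge(1-4\tau b^2)\kappa(T_j)\ge e^{-8\tau b^2}\kappa(T_j).
\]
By Theorem \ref{complement} and Lemma \ref{means}(a),(b),
\[
L(T_1\otimes\dots\otimes T_n)^2\ge\frac{2^{-1/\delta}}{100nb^2}\prod_jk_\delta(T_j)
\ge\frac{e^{-(1+8b^2)\sqrt{n\log n}}}{100nb^2}\prod_j\kappa(T_j),
\]
which has the required form. For $2\le n<n_0$, Corollary \ref{product} bounds the left side below by $b^{-2n_0}$, and we enlarge $C$ accordingly.

When all $T_j$ equal $T$, the upper bound is $\kappa(T)^n$, and the limits follow.
\end{proof}

The theorem applies to every continuous frame that does phase retrieval in a finite dimensional space. In the complex case, the rate need not deteriorate as the component approaches a frame that fails phase retrieval.

\begin{example}
In $\C^2$, let $F_r=\{(1,0),(0,1),(1,1),r(1,i)\}$, where $r\ge0$. The pair $(1,i),(1,-i)$ shows that $L(F_r)\le r$. In particular, $L(F_0^{\otimes n})=0$ for all $n$, although $\sigma(F_0)>0$ by \eqref{scp}.

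For $r>0$, the four associated rank one operators span the Hermitian matrices, so $F_r$ does phase retrieval. Hence
\[
\lim_{n\to\infty}L(F_r^{\otimes n})^{1/n}=\kappa(F_r)^{1/2}\ge\sigma(F_r)\ge\sigma(F_0)\qquad\text{for every }r>0 .
\]
The lower bound for this limit supplied by Corollary \ref{product} is at most $r$. The case $r=0$ shows that the hypothesis $L(T)>0$ cannot be omitted.
\end{example}

Our last result identifies the best conditioning available to product measurements. The averaging in its proof is the one used by Xia, Xu and Xu \cite[Theorem 2.2]{XXX} for a single frame.

\begin{corollary}
Let $\gamma=2/\pi$ for $\K=\R$ and $\gamma=\pi/4$ for $\K=\C$. All measurement operators $T_1,\dots,T_n$ on spaces of dimension at least two satisfy
\[
\beta(T_1\otimes\dots\otimes T_n)\ge\gamma^{-n/2}.
\]
Conversely, there is an absolute constant $C$ such that, for all $n\ge2$ and all $N_1,\dots,N_n\ge2$,
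\[
\beta(G_{N_1}\otimes\dots\otimes G_{N_n})\le\gamma^{-n/2}e^{C\sqrt{n\log n}} .
\]
\end{corollary}

\begin{proof}
Let $T$ be one of the $T_j$. Choose orthonormal vectors $e_1,e_2$ in its domain, and put $a(x)=(Te_1(x),Te_2(x))\in\K^2$. Let $O$ be a Haar distributed orthogonal or unitary $2\times2$ matrix, according to the field. The vectors $f=O_{11}e_1+O_{12}e_2$ and $g=O_{21}e_1+O_{22}e_2$ are orthonormal, and $(Tf(x),Tg(x))=Oa(x)$ is uniformly distributed on the sphere of radius $\|a(x)\|$.

If $z$ is uniform on the unit sphere of $\K^2$, the polar decomposition of a Gaussian vector gives $\gamma=\E|Z_1Z_2|=2\,\E|z_1z_2|$. Therefore
\[
\kappa_{1/2}(T)\le\E\int_X|Tf||Tg|\,d\mu=\frac\gamma2\int_X\|a(x)\|^2\,d\mu\le\gamma\|T\|^2 .
\]
Lemma \ref{chain} and \eqref{subm} now give the first assertion. The second follows from Example \ref{gauss} and Theorem \ref{powers}, with $b=(1-\gamma)^{-1/2}$.
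\end{proof}

\begin{remark}
For a single frame, the optimal condition number is $(1-\gamma)^{-1/2}$, about $1.659$ over $\R$ and $2.159$ over $\C$ \cite{XXX}. In a long product, the optimal cost per component falls to $\gamma^{-1/2}$, about $1.253$ over $\R$ and $1.128$ over $\C$. These exponential rates are exact. We do not claim that the factor $\sqrt n$ arising from Theorem \ref{complement}, or the error term $\sqrt{n\log n}$, is optimal.
\end{remark}

\begin{thebibliography}{99}

\bibitem{ADRT} P. Abdalla, J. de Dios Pont, J. P. G. Ramos and M. A. Taylor, \emph{Stable phase retrieval for spans of independent random variables}, arXiv:2607.06693.

\bibitem{AG} R. Alaifari and P. Grohs, \emph{Phase retrieval in the general setting of continuous frames for Banach spaces}, SIAM J. Math. Anal. \textbf{49} (2017), 1895--1911.

\bibitem{AAFG} W. Alharbi, S. Alshabhi, D. Freeman and D. Ghoreishi, \emph{Locality and stability for phase retrieval}, arXiv:2210.03886.

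\bibitem{AAG} S. T. Ali, J.-P. Antoine and J.-P. Gazeau, \emph{Continuous frames in Hilbert space}, Ann. Physics \textbf{222} (1993), 1--37.

\bibitem{BCE} R. Balan, P. Casazza and D. Edidin, \emph{On signal reconstruction without phase}, Appl. Comput. Harmon. Anal. \textbf{20} (2006), 345--356.

\bibitem{BW} R. Balan and Y. Wang, \emph{Invertibility and robustness of phaseless reconstruction}, Appl. Comput. Harmon. Anal. \textbf{38} (2015), 469--488.

\bibitem{BCMN} A. S. Bandeira, J. Cahill, D. G. Mixon and A. A. Nelson, \emph{Saving phase: injectivity and stability for phase retrieval}, Appl. Comput. Harmon. Anal. \textbf{37} (2014), 106--125.

\bibitem{Ba} A. I. Barvinok, \emph{Problems of distance geometry and convex properties of quadratic maps}, Discrete Comput. Geom. \textbf{13} (1995), 189--202.

\bibitem{CCD} J. Cahill, P. G. Casazza and I. Daubechies, \emph{Phase retrieval in infinite-dimensional Hilbert spaces}, Trans. Amer. Math. Soc. Ser. B \textbf{3} (2016), 63--76.

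\bibitem{CHST} C. Carmeli, T. Heinosaari, J. Schultz and A. Toigo, \emph{Expanding the principle of local distinguishability}, Phys. Rev. A \textbf{91} (2015), 042121.

\bibitem{CDDL} C. Cheng, I. Daubechies, N. Dym and J. Lu, \emph{Stable phase retrieval from locally stable and conditionally connected measurements}, arXiv:2006.11709.

\bibitem{Di} L. L. Dines, \emph{On the mapping of quadratic forms}, Bull. Amer. Math. Soc. \textbf{47} (1941), 494--498.

\bibitem{DS} R. J. Duffin and A. C. Schaeffer, \emph{A class of nonharmonic Fourier series}, Trans. Amer. Math. Soc. \textbf{72} (1952), 341--366.

\bibitem{FKAE} R. Farshchian, R. A. Kamyabi-Gol, F. Arabyani-Neyshaburi and F. Esmaeelzadeh, \emph{Continuous approach to phase (norm) retrieval frames}, arXiv:2501.08927.

\bibitem{FOPT} D. Freeman, T. Oikhberg, B. Pineau and M. A. Taylor, \emph{Stable phase retrieval in function spaces}, arXiv:2210.05114.

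\bibitem{FG} H. F\"uhr and M. Getter, \emph{Cheeger bounds for stable phase retrieval in reproducing kernel Hilbert spaces}, arXiv:2512.24169.

\bibitem{Ha} M. Hayashi, \emph{Discrimination of two channels by adaptive methods and its application to quantum system}, IEEE Trans. Inform. Theory \textbf{55} (2009), 3807--3820.

\bibitem{HHBC} C. Hirche, M. Hayashi, E. Bagan and J. Calsamiglia, \emph{Discrimination power of a quantum detector}, arXiv:1610.07644.

\bibitem{Ka} G. Kaiser, \emph{A Friendly Guide to Wavelets}, Birkh\"auser, Boston, 1994.

\bibitem{XXX} Y. Xia, Z. Xu and Z. Xu, \emph{Stability in phase retrieval: characterizing condition numbers and the optimal vector set}, arXiv:2404.07515.

\bibitem{YXZ} Z. Yang, B. Xiao and H. Zhu, \emph{Sharp uniform Fisher information bounds from projective designs}, arXiv:2611.17288.

\end{thebibliography}

\end{document}
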